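# Exact Convergence Thresholds for Trajectory-Aware Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-aware eligibility traces weight each temporal-difference error by a function of the whole preceding trajectory. Daley, White, Amato and Machado (2023) gave a ratio condition on such traces and stated that it ensures convergence for policy evaluation and for control. In this paper, we replace both statements by exact ones. For evaluation, we give a formula for the critical discount factor of a general trace rule. Below it, the expected updates converge geometrically, uniformly over all finite MDPs; above it, they diverge on some finite MDP. For control, a two-state example shows that the published theorem is false as stated. We prove that its conclusion holds when each target policy is kept for $m\ge2$ iterations and $\gamma^{m+2}<(1-\gamma)^2$, and that it can fail when this inequality is reversed. Finally, we show that every rule below its critical discount factor can be used for control, whether or not it obeys the ratio condition.

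## 1. Introduction

A reinforcement learning agent must decide which of its earlier actions deserve credit for a reward. Multistep returns spread this credit quickly, but they need correction when the data come from a policy other than the one being learned. Importance Sampling (IS) makes the correction exactly, at a high cost in variance. Practical methods such as Tree Backup (Precup et al., 2000), $\mathrm Q^\pi(\lambda)$ (Harutyunyan et al., 2016) and Retrace (Munos et al., 2016) replace the IS weights by tamer traces.

Daley et al. (2023) described all of these methods by one operator $\mathcal M$, whose traces may depend on the full history. They proved that $\mathcal M$ is a contraction if the trace never grows by more than the current IS ratio; see also Munos et al. (2016, Theorem 1). Weaker sufficient conditions are known. Tang et al. (2022) computed the one-step contraction modulus of general operators of this kind on a given MDP, and Daley et al. (2024) bounded the modulus for traces that are not monotone. However, an operator can converge without contracting in one step, so these tests do not identify the convergent methods.

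Control is more delicate. Munos et al. (2016) assumed Markov traces, increasingly greedy targets and a pessimistic initialization. The recent control theorem of Han et al. (2026) also assumes Markov traces and monotone improvement. Theorem 5.3 of Daley et al. (2023) asserts that none of this is needed. Yet uneven evaluation is known to make policy iteration cycle, both under asynchronous updates (Williams & Baird, 1993) and under nonuniform sampling (Chen, 2026). We find that trajectory-aware traces can do the same. A natural remedy is to hold each target policy for several iterations, as in modified policy iteration (Puterman & Shin, 1978) and as suggested for $\mathrm Q^\pi(\lambda)$ by Harutyunyan et al. (2016).

We determine the limits of convergence in both settings. Theorem 5.2 gives a necessary and sufficient condition for uniform convergence of evaluation over all finite MDPs, together with the worst-case rate. Theorem 5.3 gives, for every hold length, the sharp discount threshold for control under the ratio condition. It allows arbitrary behavior policies and initial values, and it yields a guarantee at every discount factor. Theorem 5.4 extends control to all traces that satisfy the new evaluation condition.

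## 2. Preliminaries

We consider finite Markov Decision Processes (MDPs) $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in(0,1)$, and put $H:=1/(1-\gamma)$. For a policy $\pi$, let
$$(P_\pi Q)(s,a):=\sum_{s',a'}P(s'|s,a)\pi(a'|s')Q(s',a').$$
The operators $T_\pi Q:=R+\gamma P_\pi Q$ and $TQ:=\max_\pi T_\pi Q$ have fixed points $Q^\pi$ and $Q^*$. Vectors and matrices carry the maximum norm and its operator norm. Inequalities are entrywise, and a scalar added to a vector is added to each entry.

Let $X_t=(S_t,A_t)$ follow a behavior policy $\mu$. Write $\rho_t:=\pi(A_t|S_t)/\mu(A_t|S_t)$ and $\Pi_t:=\rho_1\cdots\rho_t$. A *trace* is a nonnegative function $\beta_t$ of $X_0,\dots,X_t$, with $\beta_0=1$. The operator of Daley et al. (2023) is
$$\mathcal MQ:=Q+\sum_{t\ge0}\gamma^tB_t(T_\pi Q-Q),\qquad (B_tv)(s,a):=\mathbb E_\mu[\beta_tv(X_t)\mid X_0=(s,a)].\tag{1}$$
Here $B_0=I$ and $B_t\ge0$. Rearranging gives
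$$\mathcal MQ-Q^\pi=Z(Q-Q^\pi),\qquad Z:=\sum_{t\ge1}\gamma^t(B_{t-1}P_\pi-B_t).\tag{2}$$
We call their hypothesis the *ratio condition*:
$$\beta_t\le\beta_{t-1}\rho_t\quad\text{for all histories and all }t\ge1.\tag{R}$$
It implies $Z\ge0$ and $\|Z\|\le\gamma$ (Daley et al., 2023, Lemma B.2).

Two choices appear in our examples. If $\beta_t=0$ for all $t\ge1$ on trajectories from $(s,a)$, then $(\mathcal MQ)(s,a)=(T_\pi Q)(s,a)$, a *one-step backup*. If $\beta_t=\Pi_t$ on them and $\mu$ has full support, then $(\mathcal MQ)(s,a)=Q^\pi(s,a)$, a *full backup*.

## 3. Held Targets and Trace Rules

The ratio condition allows some state-action pairs to be evaluated much faster than others. A greedy policy may then compare a fresh value with a stale one.

We illustrate this with the *Seesaw Problem*. There are two states and two actions. *Stay* keeps the state and gives reward $-1$; *move* switches the state and gives reward $0$. Behavior is uniform. For $t\ge1$, let $\beta_t=\Pi_t$ if $(A_0,A_1)=(\text{move},\text{stay})$, and let $\beta_t=0$ otherwise. This trace obeys (R) for every target.

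Take $\gamma>1/2$, so that $\gamma H>1$. Listing stay first, let
$$-Q(s,\cdot)=(1,\ \gamma H),\qquad -Q(s',\cdot)=(1+\gamma,\ 0).$$
The greedy target stays at $s$ and moves at $s'$. The pair $(s',\text{move})$ therefore receives a full backup, and the other three receive one-step backups. The result is
$$-\mathcal MQ(s,\cdot)=(1+\gamma,\ 0),\qquad -\mathcal MQ(s',\cdot)=(1,\ \gamma H).$$
The states have exchanged roles, so the iteration cycles forever.

This contradicts Theorem 5.3 of Daley et al. (2023). Their proof takes the matrix in (2) to remain nonnegative when $P_\pi$ is replaced by $P_{\pi^*}$, but (R) was assumed for the current target and not for $\pi^*$.

We therefore count how long targets are kept. In an *$m$-held schedule*, the iterations $Q_{i+1}=\mathcal M_iQ_i$ are divided into finite phases $k=0,1,\dots$, each with at least $m$ iterations and a single target $\pi_k$. Let $Q^{(k)}$ be the value function at the start of phase $k$, and let
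$$\epsilon_k:=\|TQ^{(k)}-T_{\pi_k}Q^{(k)}\|.$$
The schedule is *greedy in the limit* if $\epsilon_k\to0$. Phases of length one give the setting of Daley et al.

To go beyond (R), we also need to describe a method without fixing an MDP. We collect everything the method reads at a state, including the two action distributions, into a *type*.

**Definition 3.1.** Fix $\mathcal A$. A *trace rule* consists of:

- a compact metric space $\Sigma$ of types;
- distributions $\pi_\sigma,\mu_\sigma$ on $\mathcal A$, continuous in $\sigma\in\Sigma$, with every $\mu_\sigma$ of full support;
- a function $\beta$ on words $x_{0:t}=x_0\cdots x_t$ with letters $x_j\in\Sigma\times\mathcal A$. It is continuous for each $t$, equals $1$ for $t=0$, and satisfies $0\le\beta\le c_0(1+\Pi)$ for a constant $c_0$.

Here $\rho(\sigma,a):=\pi_\sigma(a)/\mu_\sigma(a)$ and $\Pi(x_{0:t}):=\rho(x_1)\cdots\rho(x_t)$. An *instance* is a finite MDP with a type $\sigma(s)$ assigned to each state. Its policies at $s$ are $\pi_{\sigma(s)}$ and $\mu_{\sigma(s)}$, and its trace is $\beta_t=\beta(x_{0:t})$ with $x_j=(\sigma(S_j),A_j)$.

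Define the *bootstrap weight* by $z(x_0):=0$ and
$$z(x_{0:t}):=\beta(x_{0:t-1})\rho(x_t)-\beta(x_{0:t}).$$
Condition (R) says that $z\ge0$. Repeated updates chain these weights together, and weights of opposite sign can cancel. To record this, define for $\omega\in\mathbb C$ the *echo* $y^\omega$ by
$$y^\omega(x_0):=1,\qquad y^\omega(x_{0:t}):=\omega\sum_{j<t}y^\omega(x_{0:j})\,z(x_{j:t}).\tag{3}$$
We measure a function on words by letting an adversary choose the types while $\mu$ chooses the actions. With $x_j=(\sigma_j,a_j)$, let
$$\langle f\rangle_t:=\max_{x_0}\ \max_{\sigma_1}\sum_{a_1}\mu_{\sigma_1}(a_1)\cdots\max_{\sigma_t}\sum_{a_t}\mu_{\sigma_t}(a_t)\,|f(x_{0:t})|.$$
The *echo growth rate* and the *critical discount factor* are
$$g(\omega):=\limsup_{t\to\infty}\langle y^\omega\rangle_t^{1/t},\qquad \gamma_c:=\Big(\sup_{|\omega|\le1}g(\omega)\Big)^{-1},\tag{4}$$
with $1/0=\infty$. Neither involves transitions or rewards.

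## 4. Off-Policy Algorithms as Trace Rules

Each method below is a trace rule on any compact set of pairs $(\pi_\sigma,\mu_\sigma)$ with full-support behavior. We abbreviate $y_t:=y^\omega(x_{0:t})$.

**Methods obeying (R):** These include IS, Tree Backup, Retrace, Recursive Retrace with $\beta_t=\lambda\min(1,\beta_{t-1}\rho_t)$ (Munos et al., 2016), and RBIS with $\beta_t=\min(\lambda^t,\beta_{t-1}\rho_t)$ (Daley et al., 2023). For $\omega=1$, induction in (3) gives $\sum_{j\le t}y_j\beta(x_{j:t})=\Pi_t$. Since $z\ge0$, it follows that $|y^\omega|\le y^1\le\Pi$ for $|\omega|\le1$. Hence $\gamma_c\ge1$.

A single MDP whose trace obeys (R) is covered by taking $\Sigma=\mathcal S$ and setting $\beta=0$ on impossible histories. If $\mu$ has zeros, replace it by the uniform policy $\tilde\mu$ and multiply $\beta_t$ by $\prod_{j=1}^t\mu(A_j|S_j)/\tilde\mu(A_j|S_j)$. This preserves both $\mathcal M$ and (R).

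**$\mathrm Q^\pi(\lambda)$:** $\beta_t=\lambda^t$ with $\lambda<1$ (Harutyunyan et al., 2016). Put $Y_t:=\sum_{j\le t}\lambda^{t-j}y_j$. Then $y_t=\omega(\rho_t-\lambda)Y_{t-1}$ and $Y_t=(\lambda+\omega(\rho_t-\lambda))Y_{t-1}$. For $\omega\ne0$, this gives
$$g(\omega)=\max_\sigma\sum_a\big|\omega\pi_\sigma(a)+\lambda(1-\omega)\mu_\sigma(a)\big|.$$

**Truncated IS:** $\beta_t=\lambda^t\min(1,\Pi_t)$ (Ionides, 2008). This rule can violate (R) and has unbounded memory. Theorems 5.2 and 5.4 apply to it, although we do not evaluate (4) in closed form.

## 5. Convergence Analysis

We first treat fixed policies, then control, and then examples that separate the conditions.

### 5.1 Convergence for Policy Evaluation

Fix a trace rule. Let $r(\gamma)$ be the supremum, over its instances, of the spectral radius of $Z$.

**Condition 5.1.** $\gamma<\gamma_c$.

**Theorem 5.2.** *For every trace rule and every $\gamma\in(0,1)$, the following hold.*

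1. *A complex number $\kappa\ne0$ is an eigenvalue of $Z$ on some instance if $\gamma g(1/\kappa)>1$, and on no instance if $\gamma g(1/\kappa)<1$.*
2. *For each $r'>r(\gamma)$ there is a constant $c$ such that, on every instance and for all $Q$ and $i$,*
$$\|\mathcal M^iQ-Q^\pi\|\le c\,(r')^i\,\|Q-Q^\pi\|.$$
3. *The rate $r(\gamma)$ is less than, equal to or greater than $1$ according as $\gamma$ is less than, equal to or greater than $\gamma_c$.*

*Consequently, evaluation converges geometrically, uniformly over instances, if and only if Condition 5.1 holds. If $\gamma>\gamma_c$, it diverges exponentially on some finite MDP.*

*Proof.* In Appendix A, we place $z$ in a Banach algebra with norm $\|f\|_\gamma=\sum_t\gamma^t\langle f\rangle_t$ and denote its spectral radius by $\hat r(\gamma)$. The second half of part 1 follows from Lemma A.1(a,b). The first half is the main step and is Lemma B.1.

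Lemma A.1(a) gives $r\le\hat r$, and it gives part 2 with $\hat r$ in place of $r$. For the reverse inequality, take any $\gamma'<\gamma$ with $\hat r(\gamma')>0$. At discount $\gamma'$, the spectrum of $z$ contains a point $\kappa$ of modulus $\hat r(\gamma')$. By Lemma A.1(b), $\gamma'g(1/\kappa)\ge1$. By part 1, $\kappa$ is then an eigenvalue on some instance at discount $\gamma$. Thus $r(\gamma)\ge\hat r(\gamma')$ for all $\gamma'<\gamma$, and continuity (Lemma A.1(c)) yields $r=\hat r$.

If $\gamma<\gamma_c$, then $\|y^\omega\|_\gamma<\infty$ for all $|\omega|\le1$. The spectrum of $z$ is then a compact subset of the open unit disc, so $r(\gamma)<1$. If $\gamma_c<\gamma'<\gamma$, then $\|y^\omega\|_{\gamma'}=\infty$ for some $|\omega|\le1$. Hence $r(\gamma')\ge1$, and $r(\gamma)\ge\gamma/\gamma'>1$ by Lemma A.1(c). The case $\gamma=\gamma_c$ follows by continuity.

When $r(\gamma)>1$, some instance has an eigenvalue of modulus greater than $1$. The real or imaginary part of its eigenvector is an initial error that grows exponentially. ∎

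### 5.2 Convergence for Control

We begin with traces that obey (R). Let $\Gamma_1:=1/2$. For $m\ge2$, let $\Gamma_m$ be the root in $(0,1)$ of
$$\gamma^{m+2}=(1-\gamma)^2.$$
Thus $\Gamma_2\approx0.618$, $\Gamma_3\approx0.654$, and $\Gamma_m\to1$.

**Theorem 5.3.** *Let $m\ge1$.*

1. *Suppose $\gamma<\Gamma_m$. Consider any finite MDP, any $Q_0$, and any $m$-held schedule that is greedy in the limit. Let the behavior policy and the trace change arbitrarily at every iteration, subject to (R). Then $Q_i\to Q^*$. If every $\epsilon_k=0$, then for $k\ge1$,*
$$\|Q^{(k)}-Q^*\|\le4H\nu^{k-1}\|Q_0-Q^*\|,$$
*where $p:=\gamma^mH$ and $\nu:=\max\{p,\ \tfrac\gamma2(1+\sqrt{1+4p})\}<1$.*
2. *Suppose $\gamma>\Gamma_m$. There are a deterministic two-action MDP, a trace obeying (R), and a $Q_0$ for which $Q_i\not\to Q^*$. This happens with uniform behavior, phases of length $m$, and each $\pi_k$ the unique greedy policy for $Q^{(k)}$.*

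*Proof (outline; full proof in Appendices B.2 and C.1).* We trap all iterates of a phase between the solutions of two optimal stopping problems. Let $w_k$ measure the distance of $Q^{(k)}$ from $Q^*$, and let $d_k$ be $H$ times the largest amount by which $Q^{(k)}$ exceeds $T_{\pi_k}Q^{(k)}$. The two bounds give
$$w_{k+1}\le\gamma(w_k+d_k)+\epsilon_k,\qquad d_{k+1}\le p\max(d_k,\gamma w_k)+H\epsilon_{k+1}.\tag{5}$$
This recursion is stable for $\gamma<\Gamma_m$. Part 2 is the Seesaw Problem for $m=1$ and Counterexample 5.7 for $m\ge2$. ∎

Without (R), Condition 5.1 still permits control when the behavior policy is held along with the target.

**Theorem 5.4.** *Let a trace rule satisfy Condition 5.1. There is an $m$, depending only on the rule and on $\gamma$, with the following property. On every finite MDP and from every $Q_0$, every $m$-held schedule that is greedy in the limit and uses one assignment of types per phase has $Q_i\to Q^*$.*

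*Conversely, suppose that all $\pi_\sigma$ are deterministic and $\gamma>\gamma_c$. Then $Q^*$ is unstable on some instance, whatever the hold length. The target of that instance is the unique greedy policy on the ball $\|Q-Q^*\|<1/2$, and its iteration leaves this ball from points arbitrarily close to $Q^*$.*

The proof is in Appendix B.3.

### 5.3 Examples of Convergence and Divergence

Daley et al. (2023, Counterexample 5.8) observed that the on-policy trace $\beta_t=\mathbf 1\{A_t=a_1\}$ has $\|Z\|\ge1$ on a one-state MDP when $\gamma\ge2/3$. It therefore fails every one-step maximum-norm test. Nevertheless, it converges on all MDPs at all discount factors.

**Proposition 5.5.** *If $\pi_\sigma=\mu_\sigma$ for all $\sigma$ and $\beta(x_{0:t})=b(x_t)\in[0,1]$ for $t\ge1$, then $\gamma_c\ge1$.*

*Proof.* For $j<t$, telescoping gives $\sum_{l=j+1}^tz(x_{j:l})=1-b(x_t)$. Summing (3) shows that $Y_t:=\sum_{j\le t}y_j$ satisfies $Y_t=1+\omega(1-b(x_t))Y_{t-1}$. For $|\omega|\le1$ we obtain $|Y_t|\le t+1$, and so $|y_t|\le2t+1$. ∎

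One might hope for an exact criterion that is as easy to check as (R). There is none.

**Proposition 5.6.** *It is undecidable whether evaluation with a given trace rule converges on all instances for all $\gamma<1$. This holds even for one action, finitely many types, and traces given by a finite rational table.*

The proof is in Appendix C.2. Our last example shows that the threshold in Theorem 5.3 cannot be raised.

**Counterexample 5.7 (Traveling Error).** Let $\gamma^{m+2}>(1-\gamma)^2$. Arrange states in a long ring, each with a side state that observes the ring through a corridor of $m$ states. Give one-step backups along the corridors and full backups elsewhere. For suitable rewards, the greedy policy errs at one position of the ring in every phase, and that position advances by one from phase to phase. Appendix C.1 gives the construction and its verification.

### 5.4 Discussion

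**Uniformity.** The constants in Theorem 5.2 do not depend on the number of states. Convergence on each finite MDP separately at one discount factor forces $\gamma\le\gamma_c$. It therefore implies uniform geometric convergence at every smaller discount factor. The identity $r=\hat r$ is an analogue of the Berger–Wang theorem (Berger & Wang, 1992), with finite MDPs in place of periodic matrix products.

**Length of the hold.** The shortest hold that is safe for all traces obeying (R) is asymptotic to $2H\log H$ as $\gamma\to1$. It is exactly $42$ at $\gamma=0.9$ and $915$ at $\gamma=0.99$. This gives Recursive Retrace and RBIS a control guarantee at every discount factor, with no change to their traces. A particular method may need less, since our counterexamples use traces built for the purpose.

**Asynchronous updates.** Theorem 5.3(1) remains true if each iteration is replaced by a finite sweep that updates every state-action pair at least once, in any order. We verify this in Appendix B.2.

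## 6. Conclusion

We characterized the trace rules for which policy evaluation converges uniformly over finite MDPs, and showed that the same rules support control with held policies. Under the ratio condition, we found the sharp tradeoff between the discount factor and the length of the hold.

Our results concern expected tabular updates, as do those of Daley et al. (2023). We have not treated sampled updates, function approximation, or the single value $\gamma=\Gamma_m$. For rules that violate (R), we have also not characterized convergence when the behavior policy changes at every iteration.

## References

- Berger, M. A. and Wang, Y. Bounded semigroups of matrices. *Linear Algebra Appl.*, 166:21–27, 1992.
- Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Bertsekas, D. P. and Yu, H. Q-learning and enhanced policy iteration in discounted dynamic programming. *Math. Oper. Res.*, 37, 2012.
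- Blondel, V. D. and Tsitsiklis, J. N. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 41:135–140, 2000.
- Chen, Y. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.
- Daley, B., White, M., Amato, C., and Machado, M. C. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023. arXiv:2301.11321.
- Daley, B., Machado, M. C., and White, M. Demystifying the recency heuristic in temporal-difference learning. *RLC*, 2024. arXiv:2406.12284.
- Darbo, G. Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova*, 24, 1955.
- Han, S., Cho, T., Kim, D., Lee, K., and Lee, J. MINT: Meeting-time indicators for truncation in multi-step off-policy RL. arXiv:2611.24413, 2026.
- Harutyunyan, A., Bellemare, M. G., Stepleton, T., and Munos, R. Q(λ) with off-policy corrections. *ALT*, 2016.
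- Ionides, E. L. Truncated importance sampling. *J. Comput. Graph. Statist.*, 17, 2008.
- Lomonosov, V. I. Invariant subspaces for the family of operators which commute with a completely continuous operator. *Funct. Anal. Appl.*, 7, 1973.
- Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. G. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- Protasov, V. Yu. The generalized joint spectral radius. A geometric approach. *Izv. Math.*, 61, 1997.
- Puterman, M. L. and Shin, M. C. Modified policy iteration algorithms for discounted Markov decision problems. *Management Sci.*, 24, 1978.
- Tang, Y., Rowland, M., Munos, R., and Valko, M. Marginalized operators for off-policy reinforcement learning. *AISTATS*, 2022.
- Turovskii, Yu. V. Volterra semigroups have invariant subspaces. *J. Funct. Anal.*, 162, 1999.
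- Williams, R. J. and Baird, L. C. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.

## A. Echo Details

For complex functions on words, define
$$(f*h)(x_{0:t}):=\sum_{j=0}^tf(x_{0:j})\,h(x_{j:t}).$$
This product is associative, and its unit $e$ is the indicator of one-letter words. Write $|u|=t$ for $u=x_{0:t}$. The power $z^{*k}$ vanishes on words with $|u|<k$. Equation (3) reads $y^\omega=e+\omega\,y^\omega*z$. Hence $y^\omega=\sum_k\omega^kz^{*k}$, a finite sum on each word, and $y^\omega$ is the two-sided inverse of $e-\omega z$.

Evaluating the nested maxima from the inside gives $\langle f*h\rangle_t\le\sum_j\langle f\rangle_j\langle h\rangle_{t-j}$. Since $\mu_\sigma(a)$ is bounded away from zero, $\langle\cdot\rangle_t$ is equivalent to the maximum norm on words with $|u|=t$. The continuous functions with
$$\|f\|_\gamma:=\sum_t\gamma^t\langle f\rangle_t<\infty$$
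therefore form a unital Banach algebra $\mathfrak A_\gamma$.

Let $\xi:=1+\Pi$. For every word $u$, type $\sigma$ and letter $x$,
$$\sum_a\mu_\sigma(a)\,\xi(u(\sigma,a))=\xi(u),\qquad |z(ux)|\le c_0\xi(u)\rho(x)+c_0\xi(ux).\tag{6}$$
Thus $\langle z\rangle_t\le4c_0$, and $z\in\mathfrak A_\gamma$ for all $\gamma<1$. By Gelfand's formula, its spectral radius is $\hat r(\gamma)=\lim_k\|z^{*k}\|_\gamma^{1/k}$.

**Lemma A.1.**

*(a) On every instance, $\|Z^k\|\le\|z^{*k}\|_\gamma$, and each eigenvalue of $Z$ lies in the spectrum of $z$ in $\mathfrak A_\gamma$.*

*(b) A number $\kappa\ne0$ lies in that spectrum if and only if $\|y^{1/\kappa}\|_\gamma=\infty$.*

*(c) The function $\hat r$ is continuous on $(0,1)$, and $\hat r(\gamma)/\gamma$ is nondecreasing.*

*Proof.* (a) Map $f\in\mathfrak A_\gamma$ to the matrix
$$v\mapsto\sum_t\gamma^t\,\mathbb E_\mu[f(x_{0:t})v(X_t)\mid X_0=\cdot\,].$$
This matrix has norm at most $\|f\|_\gamma$. The map sends $e$ to $I$, preserves products by the Markov property, and sends $z$ to $Z$ by (2).

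(b) The only possible inverse of $e-z/\kappa$ is $y^{1/\kappa}$.

(c) Hölder's inequality gives $\hat r(\gamma_1^s\gamma_2^{1-s})\le\hat r(\gamma_1)^s\hat r(\gamma_2)^{1-s}$ for $0<s<1$. So either $\hat r\equiv0$, or $\log\hat r$ is a finite convex function of $\log\gamma$. In both cases $\hat r$ is continuous. Finally, $\|z^{*k}\|_\gamma/\gamma^k$ is nondecreasing in $\gamma$ because $z^{*k}(u)=0$ for $|u|<k$. ∎

## B. Additional Proofs

### B.1 Proof of Lemma B.1

**Lemma B.1.** *If $\omega\ne0$ and $\gamma g(\omega)>1$, then $1/\omega$ is an eigenvalue of $Z$ on some instance.*

Growth of the echo describes instability along an infinite tree of histories. We must close this tree into a finite MDP while keeping an exact eigenvector. The proof borrows three devices: invariant convex sets (Protasov, 1997), normalization at record times (Turovskii, 1999), and a partition of unity followed by a fixed-point theorem (Lomonosov, 1973).

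For a bounded subset $D$ of a Banach space, let $\chi(D)$ be the infimum of the radii for which finitely many balls cover $D$. We use the following form of Darbo's theorem (Darbo, 1955): *a continuous self-map $\Psi$ of a nonempty closed bounded convex set has a fixed point if there is a $c<1/2$ with $\chi(\Psi(D))\le c\,\chi(D)$ for all subsets $D$.* The bound $1/2$ absorbs the factor of two between $\chi$ and the diameter-based measure used by Darbo.

*Proof.* **Setup.** Choose $\gamma_1<\gamma<\theta<1$ with $\gamma_1g(\omega)>1$. Put $q:=\gamma_1/\theta<1$ and $y:=y^\omega$. Let $\mathcal X$ be the Banach space of continuous complex functions $F$ on words for which $\theta^{|u|}|F(u)|/\xi(u)\to0$ uniformly as $|u|\to\infty$. Its norm is the supremum of this quantity, and $\mathbb B$ is its closed unit ball.

The ratios $\rho$ are bounded, so $|z|/\xi$ and $\xi(ux)/\xi(u)$ are bounded. In particular, $z\in\mathcal X$. For each $F\in\mathcal X$, the map $x\mapsto F(\cdot\,x)$ is continuous into $\mathcal X$. Indeed, long words contribute uniformly little, and $F$ is uniformly continuous on words of each length.

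For a letter $x$, a type $\sigma$ and a tuple $\mathbf F=(F_a)_{a\in\mathcal A}$ in $\mathcal X$, define
$$(U_xF)(u):=F(ux)+\omega z(ux)F(x),\qquad L_\sigma\mathbf F:=\gamma_1\sum_a\mu_\sigma(a)\,U_{(\sigma,a)}F_a.$$
The map $(\sigma,\mathbf F)\mapsto L_\sigma\mathbf F$ is continuous. Let $\operatorname{aco}D$ be the set of finite complex combinations $\sum c_jF_j$ with $F_j\in D$ and $\sum|c_j|\le1$. Put
$$\Phi(D):=\operatorname{aco}\{L_\sigma\mathbf F:\ \sigma\in\Sigma,\ F_a\in\operatorname{aco}D\}.$$
The map $\Phi$ is monotone and positively homogeneous, and $\Phi(D+D')\subset\Phi(D)+\Phi(D')$.

Suppose all $F_a\in\mathbb B$. By (6), the terms $F_a(ux)$ contribute a function of norm at most $q$ to $L_\sigma\mathbf F$. The remaining terms lie in $2|\omega|\operatorname{aco}\{z(\cdot\,x):x\in\Sigma\times\mathcal A\}$, which is totally bounded. Also, $\Phi$ maps finite sets to totally bounded sets, by continuity and the compactness of $\Sigma$. Covering $D$ by finitely many balls now gives
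$$\chi(\Phi(D))\le q\,\chi(D).\tag{7}$$
Since $\Phi(\mathbb B)$ is bounded, we also have $\Phi(\overline D)\subset\overline{\Phi(D)}$.

**Step 1: the numbers $N_t:=\sup\{\|F\|:F\in\Phi^t(\mathbb B)\}$ are unbounded.** For a word $w=x_{1:t}$, let
$$Y_w(u):=\sum_{j=1}^tz(ux_{1:j})\,y(x_{j:t}).$$
The identity $y=e+\omega z*y$ gives $y(xw)=\omega Y_w(x)$, and hence $Y_{xw}=U_xY_w$. Therefore
$$y(x_{0:t})=\omega\,\big(U_{x_1}\cdots U_{x_{t-1}}z(\cdot\,x_t)\big)(x_0).$$
Choose $x_0$ and types $\sigma_j=\sigma_j(a_1,\dots,a_{j-1})$ attaining $\langle y\rangle_t$. Choose numbers $\phi(a_{1:t})$ of modulus one with $\phi\,y(x_{0:t})=|y(x_{0:t})|$. Let $c_1:=\max_x\|z(\cdot\,x)\|$. The function
$$\gamma_1^{t-1}\sum_{a_1,\dots,a_t}\mu_{\sigma_1}(a_1)\cdots\mu_{\sigma_t}(a_t)\,\phi(a_{1:t})\,U_{x_1}\cdots U_{x_{t-1}}z(\cdot\,x_t)$$
belongs to $\Phi^{t-1}(c_1\mathbb B)$, and its value at $x_0$ is $\gamma_1^{t-1}\langle y\rangle_t/\omega$. Thus $\gamma_1^{t-1}\langle y\rangle_t\le2c_1|\omega|N_{t-1}$. The left side is unbounded because $\gamma_1g(\omega)>1$.

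**Step 2: a compact set that reproduces itself.** Define
$$K_0:=\mathbb B,\qquad K_{j+1}:=\mathbb B\cap\overline{\Phi(K_j)},\qquad K:=\bigcap_jK_j.$$
The sets $K_j$ are closed, absolutely convex and decreasing, and $\chi(K_j)\le q^j$ by (7). So $K$ is compact. Moreover, any sequence of points $F_j\in K_j$ with $j\to\infty$ has a subsequence converging to a point of $K$. For each $\delta>0$, it follows that $K_j\subset K+\delta\mathbb B$ for large $j$. Hence
$$K\subset\overline{\Phi(K)}.\tag{8}$$

By Step 1, infinitely many $t$ satisfy $N_t=\max_{j\le t}N_j$. For such $t$, induction gives $\Phi^j(\mathbb B)/N_t\subset K_j$ for all $j\le t$. Thus $K_t$ contains a point of norm at least $1/2$, and therefore so does $K$.

**Step 3: errors contract modulo $K$.** By induction, any $D\subset\mathbb B$ with $D\subset\overline{\Phi(D)}$ lies in every $K_j$, and so in $K$. By (8), this applies to a small multiple of $\Phi(K)$. Hence $\Phi(K)\subset cK$ for some $c$. Consequently, $\Phi$ maps the closed subspace $\mathcal E:=\overline{\bigcup_{c>0}cK}$ into itself.

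Let $\mathbb B':=\mathbb B\cap\mathcal E$, and fix $n$ with $q^n<1/32$. By (7), finitely many balls of radius $1/32$ cover $\Phi^n(\mathbb B')$. This set lies in $\mathcal E$, so after enlarging the radius to $1/8$ we may take the centers in $\bigcup_ccK$. Thus, for some $c_2>0$,
$$\Phi^n(\mathbb B')\subset c_2K+\tfrac18\mathbb B.\tag{9}$$

**Step 4: a finite set that reproduces itself.** Take $\varepsilon\in(0,1/2)$ and put $\eta:=2c_2\varepsilon$. Make $\varepsilon$ so small that
$$\eta\le1,\qquad \eta(2\varepsilon+\eta)<\tfrac58\varepsilon,\qquad \gamma_2:=\gamma_1(1+\eta)^{1/n}<\gamma.$$
Let $k_1,\dots,k_M\in K$ be an $\varepsilon$-net of $K$ with $\|k_1\|\ge1/2$, and let
$$\mathcal D:=\{\mathbf v\in\mathcal E^M:\ \|v_j-k_j\|\le\varepsilon\text{ for all }j\}.$$

Iterating (8), each $k_j$ is within $\varepsilon/8$ of a point of $\Phi^n(K)$. That point is the value of a finite expression, with $n$ levels of maps $L_\sigma$ and absolutely convex combinations, whose inputs lie in $K$. Replace each input by a variable $v_l$, where $k_l$ is within $\varepsilon$ of that input. This defines a bounded linear map $\Theta_j:\mathcal E^M\to\mathcal E$ with $\Theta_j\mathbf v\in\Phi^n(\{v_1,\dots,v_M\})$.

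For $\mathbf v\in\mathcal D$, each input has changed by an element of $2\varepsilon\mathbb B'$. By (9),
$$\Theta_j\mathbf v-k_j\in\eta K+\tfrac38\varepsilon\mathbb B\quad\text{for every }j.\tag{10}$$
Given $j$, write the left side as $\eta k+b$ with $k\in K$ and $\|b\|\le3\varepsilon/8$. Choose $l$ with $\|k-k_l\|\le\varepsilon$. Applying (10) to $l$ gives $\|\Theta_l\mathbf v-k\|\le2\varepsilon+\eta$. Therefore
$$\|\Theta_j\mathbf v-\eta\Theta_l\mathbf v-k_j\|\le\tfrac38\varepsilon+\eta(2\varepsilon+\eta)<\varepsilon.$$

For each $j$, we can thus define continuous weights $\alpha_{jl}(\mathbf v)$ that sum to one over $l$ and are proportional to $(\varepsilon-\|\Theta_j\mathbf v-\eta\Theta_l\mathbf v-k_j\|)^+$. Then
$$\Psi(\mathbf v)_j:=\sum_l\alpha_{jl}(\mathbf v)\,(\Theta_j\mathbf v-\eta\Theta_l\mathbf v)$$
is a continuous self-map of $\mathcal D$, and $\Psi(\mathbf v)_j\in(1+\eta)\Phi^n(\{v_1,\dots,v_M\})$.

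In the maximum norm on $\mathcal X^M$, the value of $\chi$ on a set equals its value on the union of the coordinate projections. So (7) gives $\chi(\Psi(D))\le(1+\eta)q^n\chi(D)\le\chi(D)/16$. Darbo's theorem provides a fixed point $\mathbf v$. It has $v_1\ne0$, and the finite set $V:=\{v_1,\dots,v_M\}$ satisfies
$$V\subset(1+\eta)\,\Phi^n(V).\tag{11}$$

**Step 5: the MDP.** Write each point of $V$ as a finite expression according to (11). Absorb the factor $1+\eta$ by replacing $\gamma_1$ with $\gamma_2$ at each of the $n$ levels. Index all occurrences of these rescaled maps $L_\sigma$ by a finite set $I$, and let occurrence $i$ have type $\sigma_i$ and output $W_i$.

Each point of $V$ is an absolutely convex combination of the $W_i$. Hence so is every argument of every occurrence, and not all $W_i$ vanish. Multiplying the arguments by $\gamma_2/\gamma$, we obtain
$$W_i=\gamma\sum_a\mu_{\sigma_i}(a)\,U_{(\sigma_i,a)}F_{i,a},\qquad F_{i,a}=\sum_{i'}c_{i,a,i'}W_{i'},\qquad \sum_{i'}|c_{i,a,i'}|\le\frac{\gamma_2}{\gamma}.\tag{12}$$

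Choose $J\ge3$ with $\cos(\pi/J)\ge\gamma_2/\gamma$, and let $\Omega$ be the group of $J$-th roots of unity. Its convex hull contains the disc of radius $\cos(\pi/J)$. So there are numbers $P_{i,a}(i',\zeta')\ge0$, with total at most one over $(i',\zeta')$, such that
$$c_{i,a,i'}=\sum_{\zeta'\in\Omega}P_{i,a}(i',\zeta')\,\zeta'.$$
The roots sum to zero, so spreading the missing mass uniformly makes the total one and preserves this identity.

Take the state space $I\times\Omega$, and give $(i,\zeta)$ the type $\sigma_i$. Action $a$ leads from $(i,\zeta)$ to $(i',\zeta\zeta')$ with probability $P_{i,a}(i',\zeta')$. For a pair $X=((i,\zeta),a)$ with letter $x=(\sigma_i,a)$, put $F_X:=\zeta F_{i,a}$ and $v(X):=\omega F_X(x)$. Then (12) becomes
$$F_X(u)=\gamma\,\mathbb E_\mu\big[z(ux_1)v(X_1)+F_{X_1}(ux_1)\mid X_0=X\big].$$
Iterate this equation. By (6), the remainder after $t$ steps is $O((\gamma/\theta)^t)$ for each fixed $u$. Hence
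$$F_X(u)=\sum_{t\ge1}\gamma^t\,\mathbb E_\mu[z(ux_{1:t})v(X_t)\mid X_0=X].$$
If $v$ were zero, all $F_X$ and then all $W_i$ would vanish. So $v\ne0$. Taking $u=x$ gives $v=\omega Zv$. ∎

### B.2 Proof of Theorem 5.3(1)

Optimal stopping was used to stabilize policy iteration by Bertsekas and Yu (2012). Here it enters only the analysis.

**Two envelopes.** Fix a phase with target $\pi$, initial value $Q$, final value $Q'$ and greediness error $\epsilon$. Define
$$w^+:=\|(Q-Q^*)^+\|,\quad w^-:=\|(Q^*-Q)^+\|,\quad w:=w^++w^-,\quad d:=H\|(Q-T_\pi Q)^+\|.$$
Let $\underline Q$ and $\overline Q$ solve
$$\underline Q=\min(Q,\,T_\pi\underline Q),\qquad \overline Q=\max(Q,\,T_\pi\overline Q).$$
Both right sides are monotone contractions in the unknown, so the solutions exist and are unique.

The vector $Y=Q-d$ satisfies $Y\le\min(Q,T_\pi Y)$. The vector $Y=Q^*+w^+$ satisfies $Y\ge\max(Q,T_\pi Y)$. Iterating the two contractions from these vectors gives
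$$Q-d\le\underline Q\le Q\le\overline Q\le Q^*+w^+\le Q+w.\tag{13}$$

Let $G:=\overline Q-\underline Q$, and consider a pair at which $G$ is largest. If $\overline Q=Q$ there, then $\|G\|\le d$. If $\underline Q=Q$ there, then $\|G\|\le w$. Otherwise $G=\gamma P_\pi G$ there, which forces $G=0$. So $\|G\|\le\max(d,w)$. Since $T_\pi\underline Q\ge\underline Q$, we obtain
$$\overline Q-T_\pi\underline Q=\max(Q-T_\pi\underline Q,\ \gamma P_\pi G)\le\max(d,\gamma w).\tag{14}$$

**Trapping the iterates.** Every operator $\mathcal M$ used in the phase is monotone, because $Z\ge0$. By (1),
$$\mathcal MY-T_\pi Y=\sum_{t\ge1}\gamma^tB_t(T_\pi Y-Y).$$
Thus $T_\pi Y\ge Y$ implies $\mathcal MY\ge T_\pi Y$, and $T_\pi Y\le Y$ implies $\mathcal MY\le T_\pi Y$.

The sequence $T_\pi^j\underline Q$ increases and $T_\pi^j\overline Q$ decreases. The boxes $[T_\pi^j\underline Q,\,T_\pi^j\overline Q]$ are therefore nested, and each $\mathcal M$ maps box $j$ into box $j+1$. An asynchronous sweep does the same: each partial update stays in box $j$ and puts the updated coordinates within the bounds of box $j+1$. All iterates of the phase thus lie in $[\underline Q,\overline Q]$, and
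$$T_\pi^m\underline Q\le Q'\le T_\pi^m\overline Q.\tag{15}$$

**The recursion.** From (13) and (15), $Q'\le T_\pi\overline Q\le Q^*+\gamma w^+$, and
$$Q'\ge T_\pi\underline Q\ge T_\pi Q-\gamma d\ge TQ-\epsilon-\gamma d\ge Q^*-\gamma w^--\gamma d-\epsilon.$$
Adding the two bounds gives the first inequality in (5). From (14) and (15),
$$Q'-T_\pi Q'\le T_\pi^m\overline Q-T_\pi^{m+1}\underline Q=(\gamma P_\pi)^m(\overline Q-T_\pi\underline Q)\le\gamma^m\max(d,\gamma w).$$
The next target $\pi'$, with greediness error $\epsilon'$, satisfies $T_{\pi'}Q'\ge TQ'-\epsilon'\ge T_\pi Q'-\epsilon'$. This gives the second inequality in (5).

**Stability.** The assumption $\gamma<\Gamma_m$ implies $p<1$ and $\gamma+\gamma^2p<1$. For $m=1$, both follow from $\gamma<1/2$. For $m\ge2$, the second is the definition of $\Gamma_m$, and the first follows from $p^2\le\gamma^{m+2}H^2<1$.

The number $\frac\gamma2(1+\sqrt{1+4p})$ is the positive root of $x^2=\gamma x+\gamma^2p$. Hence $\nu<1$, $\nu\ge p$ and $\nu^2\ge\gamma\nu+\gamma^2p$. Also $\nu\le2\gamma$, since $p\le\min(1,\gamma H)\le2\gamma$.

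Put $E_k:=\max\{w_k,\ \nu d_k/(\gamma p)\}$. Then
$$\gamma(w_k+d_k)\le(\gamma+\gamma^2p/\nu)E_k\le\nu E_k,\qquad \max(d_k,\gamma w_k)\le\gamma E_k.$$
So (5) yields
$$E_{k+1}\le\nu E_k+\epsilon_k+2\gamma^{-m}\epsilon_{k+1},$$
and $E_k\to0$. By (13), every iterate of phase $k$ is within $w_k+d_k$ of $Q^*$. Hence $Q_i\to Q^*$.

If all $\epsilon_k=0$, then $Q_0-TQ_0\le w_0$ gives $d_0\le Hw_0$. By (5), $E_1\le2Hw_0\le4H\|Q_0-Q^*\|$. The stated rate follows from $\|Q^{(k)}-Q^*\|\le E_k\le\nu^{k-1}E_1$. ∎

### B.3 Proof of Theorem 5.4

We combine Theorem 5.2 with the standard argument for approximate policy iteration (Bertsekas & Tsitsiklis, 1996, Section 6.2). There are $c$ and $r'<1$ with $\|Z^i\|\le c(r')^i$ on every instance. Put
$$\tau:=c(r')^m,\qquad e_k:=\|Q^{(k+1)}-Q^{\pi_k}\|,\qquad \ell_k:=\|Q^*-Q^{\pi_k}\|.$$

Write $\pi=\pi_k$, $\pi'=\pi_{k+1}$ and $\delta:=2e_k+\epsilon_{k+1}$. Then $T_{\pi'}Q^\pi\ge TQ^\pi-\delta\ge Q^\pi-\delta$, so
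$$Q^{\pi'}=T_{\pi'}Q^\pi+\sum_{t\ge1}(\gamma P_{\pi'})^t(T_{\pi'}Q^\pi-Q^\pi)\ge TQ^\pi-H\delta.$$
Together with (2), this gives
$$\ell_{k+1}\le\gamma\ell_k+2He_k+H\epsilon_{k+1},\qquad e_{k+1}\le\tau(e_k+\ell_k+\ell_{k+1}).$$
Substitute the first inequality into the second. The resulting nonnegative $2\times2$ coefficient matrix has eigenvalues $\gamma$ and $0$ when $\tau=0$. Its spectral radius is therefore below one for large $m$, and then $\ell_k,e_k\to0$. Within phase $k$, we have $\|Q_i-Q^{\pi_k}\|\le c\|Q^{(k)}-Q^{\pi_k}\|\to0$. Hence $Q_i\to Q^*$.

For the converse, take an instance on which $Z$ has spectral radius greater than one. The matrix $Z$ does not depend on rewards. Give reward $0$ to the target's actions and $-1$ to all others. Then $Q^*=Q^\pi=R$, and $\pi$ is the unique greedy policy whenever $\|Q-Q^*\|<1/2$. By (2), every nonzero multiple of an exponentially growing error eventually leaves this ball. ∎

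## C. Examples of Divergence

### C.1 Counterexample 5.7: Traveling Error

An error that moves along a chain also appears in the tightness example for approximate policy iteration of Bertsekas and Tsitsiklis (1996, Section 6.2). There the evaluation error is supplied from outside. Here the traces must generate it.

Since $\gamma^{m+2}>(1-\gamma)^2$, we can choose $b>0$ with
$$b<\gamma^{m+1},\qquad 1-\gamma<\gamma bH<1-\gamma^2.$$
Put $c:=1-\gamma bH$, so that $\gamma^2<c<\gamma$.

**The MDP.** For $j\in\mathbb Z/N\mathbb Z$, take states $s_j,e_j,u_{j,1},\dots,u_{j,m}$. The *free* action has reward $0$ and transitions
$$s_j\to s_{j-1},\qquad e_j\to u_{j,1}\to\cdots\to u_{j,m}\to s_{j-2}.$$
The *paid* action leads from $s_j$ to $e_j$ with reward $-c$, and from $e_j$ to itself with reward $-b$. At a corridor state $u_{j,l}$, it has the same successor as the free action and reward $-1$. Always taking the free action is optimal, with value zero.

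Behavior is uniform. Give one-step backups to $(e_j,\text{free})$ and to both actions at $u_{j,l}$ for $l<m$. Give full backups to all other pairs. This trace obeys (R). After any update, the free action is better by exactly $1$ at every corridor state.

**The policies.** Let $\pi_k$ pay at $s_k$ and $e_k$ and nowhere else. Let $L_k$ be minus its state value. Then
$$L_k(e_k)=bH,\qquad L_k(s_{k+h})=\gamma^h\ \ (0\le h<N),\qquad L_k(e_j)=\gamma^{m+1}L_k(s_{j-2})\ \ (j\ne k).$$

**One phase.** Consider a phase of $m$ iterations with target $\pi_k$ that follows a phase with target $\pi_{k-1}$. At its start, $-Q(u_{j,m},\text{free})=\gamma L_{k-1}(s_{j-2})$. This value passes one step backward along the corridor at each iteration. At the end of the phase, therefore,
$$-Q(e_j,\text{free})=\gamma^{m+1}L_{k-1}(s_{j-2}).$$
All other pairs at the states $s_j$ and $e_j$ have their exact values under $\pi_k$. With $2\le h<N$, the final values of $-Q$ are:

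| State | Free | Paid |
|---|---|---|
| $s_k$ | $\gamma^N$ | $1$ |
| $s_{k+1}$ | $\gamma$ | $c+\gamma^{m+N+1}$ |
| $s_{k+h}$ | $\gamma^h$ | $c+\gamma^{m+h}$ |
| $e_k$ | $\gamma^{m+N}$ | $bH$ |
| $e_{k+1}$ | $\gamma^{m+1}$ | $b+\gamma^{m+N+1}$ |
| $e_{k+h}$ | $\gamma^{m+h}$ | $b+\gamma^{m+h}$ |

For large $N$, the paid entry is strictly smaller at $s_{k+1}$ and $e_{k+1}$, and strictly larger everywhere else. So the unique greedy policy is $\pi_{k+1}$.

Let $Q_0$ be the result of running one phase with $\pi_{-2}$ and one with $\pi_{-1}$ from the zero vector. By induction, the greedy schedule started at $Q_0$ uses $\pi_k$ in phase $k$. At the end of that phase, $Q(s_{k+1},\text{free})=-\gamma$, whereas $Q^*(s_{k+1},\text{free})=0$. ∎

### C.2 Proof of Proposition 5.6

The joint spectral radius of a finite set $\{M_b\}$ of $n\times n$ matrices is
$$\varrho:=\lim_{l\to\infty}\ \max_{b_1,\dots,b_l}\|M_{b_1}\cdots M_{b_l}\|^{1/l}.$$
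It is undecidable whether $\varrho\le1$, even for matrices with nonnegative rational entries (Blondel & Tsitsiklis, 2000).

Given such a set, take one action and the types $(b,j)$ with $1\le j\le n$. Call a word *legal* if each of its steps is either $(b,j)\to(b,j+1)$ or a *crossing* $(b,n)\to(b',1)$. If $u$ is legal, runs from $(b,j)$ to $(b',j')$, and has exactly one crossing, put $z(u):=-M_b(j,j')$. Otherwise put $z(u):=0$.

The trace $\beta(x_{0:t}):=1-\sum_{l=1}^tz(x_{0:l})$ is positive, bounded and rational. It depends only on the first $2n$ letters, and its bootstrap weight is $z$.

Consider a legal word from $(b_1,j)$ to $(b_{l+1},j')$ with $l\ge1$ crossings and successive labels $b_1,\dots,b_{l+1}$. Expanding $y^\omega=\sum_k\omega^kz^{*k}$ on this word gives
$$y^\omega=(-\omega)^l\,(M_{b_1}\cdots M_{b_l})(j,j').$$
The word has $ln+j'-j$ steps, and the echo vanishes on all other words with at least one step. Hence $g(\omega)=(|\omega|\varrho)^{1/n}$ and $\gamma_c=\varrho^{-1/n}$. By Theorem 5.2, evaluation converges on all instances for all $\gamma<1$ exactly when $\gamma_c\ge1$, that is, when $\varrho\le1$. ∎
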